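# Where MC-Pseudolabel Stops: Multicalibration and Instability Beyond Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

MC-Pseudolabel (Wu, Liu, Cui and Wu, 2024) seeks a predictor that is multicalibrated for grouping functions of both covariates and labels. It runs until its multicalibration error stops decreasing. In the Gaussian model of its authors, the error tends to zero. We ask where it stops on other data, and we answer for additive noise models whose signal density is analytic on a scale $L$. The error first falls to a level exponentially small in $L$. For two environments we find this level exactly: the worst case is $e^{-(\kappa+o(1))L}$, where $\kappa$ is an explicit function of a correlation and a third moment. The algorithm can stall there even when the causal predictor is exactly multicalibrated. If the stopping rule is ignored, the error can climb back to a constant. The cause is that each round differentiates the previous correction, with a coefficient that vanishes for Gaussian data. A modified update removes the instability and converges geometrically to exact multicalibration.

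## 1 Introduction

We study the stopping point of an algorithm for prediction under concept shift. Multicalibration [8] asks a predictor $f$ to be unbiased on each of its level sets, within each of many groups. Wu et al. [13] allow the groups to depend on the label:
$$\mathbb E\big[h(X,Y)\,(Y-f(X))\mid f(X)\big]=0\qquad\text{for all }h\in\mathcal H .$$
When $\mathcal H$ consists of density ratios of environments, they show that this condition is equivalent to invariance [1].

Their algorithm, MC-Pseudolabel, alternates two regressions. It regresses $Y$ on $\mathcal H$ within each level set, and then regresses the fitted values on $X$. It stops when the gain of the first regression no longer decreases. That gain bounds the multicalibration error [13, Theorem 5.1]. For label-dependent groups, however, it is known to become small only in a linear Gaussian model [13, Theorem 5.2]. This leaves a basic question:

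> *How small is the error when MC-Pseudolabel stops, and what stops it?*

Take one nonconstant grouping function, and let $\theta_t(v)$ be its coefficient on the level set $\{f_t=v\}$. Near a multicalibrated predictor we find
$$\theta_{t+1}\approx M\theta_t-c\,\theta_t' .$$
The factor $M<1$ is the contraction seen in the Gaussian analysis. The derivative appears because a correction that varies with $v$ changes which points share a level set. Its coefficient $c$ is a third moment, so Gaussian data hide it. When $c\ne0$, slow oscillations of $\theta_t$ decay and fast ones grow.

**Our contributions.** We prove three results about the full nonlinear iteration and its repair.

1. We give what is, to our knowledge, the first accuracy guarantee for MC-Pseudolabel with label-dependent groups beyond Gaussian data. It allows arbitrary bounded noise and any finite number of grouping functions. The error at stopping is $e^{-\Omega(L)}$ (Theorem 3.1).

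2. For one nonconstant grouping function we determine the exact worst-case exponent, which changes form at $M\approx0.451$ (Theorem 4.2). Without the stopping rule, the error can return to a constant independent of $L$ (Theorem 4.3).

3. We give a variant that converges geometrically to exact multicalibration and needs no analyticity (Theorem 5.1).

Related work is discussed in Appendix A, and all proofs are in Appendix B.

## 2 MC-Pseudolabel under Additive Noise

### 2.1 Model and Algorithm

**Assumption 2.1 (Additive Noise).**

1. $X=(\Phi,\Psi)$ and $Y=S+N$. The signal $S$ is a function of $\Phi$ and has density $p$. The pair $(N,\Psi)$ is independent of $\Phi$, and $N$ is bounded and centered.
2. $\mathcal H$ is spanned by bounded functions $h=(h_0,\dots,h_k)^T$ of $(N,\Psi)$, normalized so that $h_0=1$ and $\mathbb E[hh^T]=I$.
3. With $b=\mathbb E[h\mid X]=\mathbb E[h\mid\Psi]$, the matrix $B=\mathbb E[bb^T]$ is invertible.

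This assumption is in force throughout. Its last part says that regression on $X$ erases no grouping function entirely. We fix $h$ and the law of $(N,\Psi)$, and let $p$ vary.

**Remark 2.2.** Both designs in [13, Section 4.2] give grouping functions of this form. If environments differ only in the law of $(N,\Psi)$, their density ratios to the pooled distribution are bounded functions of $(N,\Psi)$. Two environments give $k=1$. So does the hard-sample design built from the Bayes predictor. The algorithm below is unaffected by invertible changes of covariates, so it need not know the split of $X$.

As in [13, Theorem 5.2], we run the algorithm on the population, with unrestricted predictors and no rounding. Starting from $f_0=\mathbb E[Y\mid X]$, it computes
$$\begin{aligned}\theta_t(v)&=\mathbb E[hh^T\mid f_t=v]^{-1}\,\mathbb E[h\,(Y-v)\mid f_t=v],\\ \tilde f_{t+1}&=f_t+\theta_t(f_t)^Th,\qquad f_{t+1}=\mathbb E[\tilde f_{t+1}\mid X]=f_t+\theta_t(f_t)^Tb.\end{aligned}$$
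The quantity that it monitors is
$$\mathcal E_t^2=\mathbb E(Y-f_t)^2-\mathbb E(Y-\tilde f_{t+1})^2=\mathbb E(\tilde f_{t+1}-f_t)^2 .$$
All conditional Gram matrices in our proofs lie between $I/2$ and $2I$. Hence $\mathcal E_t^2$ is within a factor $2$ of the $\ell_2$ multicalibration error $\mathbb E\,|\mathbb E[h(Y-f_t)\mid f_t]|^2$.

**Definition 2.3 (Stopping Error).** Let $\tau=\inf\{t\ge1:\mathcal E_t\ge\mathcal E_{t-1}\}$ and $\mathcal E_*=\inf_{t<\tau}\mathcal E_t$.

Thus we keep the last predictor that improved. The pseudocode of [13] returns the next one, whose error is at least as large.

**Definition 2.4 (Signal Scale).** For $L\ge1$, let $\mathcal A_L$ be the set of positive densities on $\mathbb R$ whose score $\eta=p'/p$ extends holomorphically to $\{|\operatorname{Im}v|<L\}$, with $|\eta|\le1/L$ there.

For example, the logistic density of scale $L$ has score $-\tanh(v/2L)/L$ and belongs to $\mathcal A_L$. A large $L$ means that the signal density varies slowly on the scale of the noise.

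### 2.2 The Amplification Matrix

If $p$ were constant, the iterates would be $f_t=S+\bar u_t(\Psi)$, where
$$\bar u_0=\mathbb E[N\mid\Psi],\qquad\bar\theta_t=\mathbb E[h(N-\bar u_t)],\qquad\bar u_{t+1}=\bar u_t+\bar\theta_t^Tb .$$
Then $\bar\theta_t=(I-B)^t\bar\theta_0$. Since $0\prec B\preceq I$, we have $M:=\|I-B\|<1$, and $\bar u_t\to\bar u_\infty=\bar u_0+b^TB^{-1}\bar\theta_0$.

Suppose that $\mathbb E[hN]=0$ and that $\bar u_0$ lies in the span of $b$. Then $\bar u_\infty=0$, and the limit is the causal predictor $S=\mathbb E[Y\mid\Phi]$.

**Definition 2.5 (Stopping Exponent).** Put
$$r=N-\bar u_\infty,\qquad C=\mathbb E[r\,hb^T],\qquad\Lambda(x)=I-B-xC .$$
For real $\xi$, let $\chi(\xi)$ be the logarithm of the spectral radius of $\Lambda(i\xi)$. Define
$$g(\delta)=\sup_\xi\big(\chi(\xi)-\delta|\xi|\big),\qquad\kappa=\sup_{\delta>0}\frac{-g(\delta)}{\delta}.$$

The bound $\chi(\xi)\le\log(M+\|C\||\xi|)$ shows that $\kappa\in(0,\infty]$. For $k=1$,
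$$\Lambda(x)=\begin{pmatrix}0&-C_{01}x\\0&\lambda(x)\end{pmatrix},\qquad\lambda(x)=M-cx,\qquad M=1-\mathbb Eb_1^2,\qquad c=\mathbb E[rh_1b_1].\tag{1}$$

## 3 Exponential Accuracy Beyond Gaussian Data

We first show that the error becomes exponentially small, and that the stopping rule does not fire too early.

**Theorem 3.1 (Accuracy at Stopping).**

1. For each $\kappa'\in(0,\kappa)$ there is $a>0$ such that, for large $L$ and all $p\in\mathcal A_L$, the iterate $t=\lfloor aL\rfloor$ has $\mathcal E_t\le e^{-\kappa'L}$. For this iterate, $\|f_t-S-\bar u_\infty\|_\infty\to0$ as $L\to\infty$, uniformly in $p$.
2. There is $\kappa_0>0$ such that $\mathcal E_*\le e^{-\kappa_0L}$ for large $L$ and all $p\in\mathcal A_L$. If $k=1$ and $\bar\theta_0\ne0$, every $\kappa_0<\kappa$ will do.

**Remark 3.2.** Gaussian noise is unbounded, but (1) still makes sense in the model of [13, Theorem 5.2]. Take one spurious covariate, and let $\Psi$ be its residual after regression on $\Phi$. Then $M$ is the rate $M(\Sigma)$ of that theorem. The number $c$ is a third moment of centered Gaussians, so $c=0$ and $\kappa=\infty$. This agrees with the convergence proved there.

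## 4 Stalling and Instability under Skewed Noise

We now show that the exponent is exact when the third moment does not vanish.

**Assumption 4.1 (Nondegeneracy).** We have $k=1$, $\bar\theta_0\ne0$, $c\ne0$, and
$$c':=c+\mathbb E\big[\big((1-M)h_1^2-b_1^2\big)\bar u_\infty\big]\ne0 .$$

When $\bar u_\infty=0$, the last condition is just $c\ne0$. Also, $\bar\theta_0\ne0$ forces $M>0$, since otherwise $h_1$ would be a function of $\Psi$.

Let $x_0\approx1.980$ be the maximizer of $\log(1+x^2)/x$ on $x>0$, and let $M_0=(1+x_0^2)^{-1/2}\approx0.451$.

**Theorem 4.2 (Exact Stopping Exponent).** Under Assumption 4.1, as $L\to\infty$,
$$\sup_{p\in\mathcal A_L}\mathcal E_*=e^{-(\kappa+o(1))L},\qquad\kappa=\frac1{|c|}\cdot\begin{cases}\sqrt{1-M^2},&M\le M_0,\\[2pt](x_0+x_0^{-1})\,M\log(1/M),&M\ge M_0.\end{cases}$$

For $M\le M_0$, the exponent is the frequency at which $|\lambda(i\xi)|=1$. A density in $\mathcal A_L$ can carry a ripple of size about $e^{-\kappa L}$ at that frequency, and the linearized iteration never reduces it. For $M>M_0$, a faster ripple overtakes the initial error before that level is reached.

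**Theorem 4.3 (Rebound).** Under Assumption 4.1 there is $\mathcal E_\circ>0$ such that, if the stopping rule is ignored, then for every $L\ge1$,
$$\liminf_{t\to\infty}\ \sup_{p\in\mathcal A_L}\mathcal E_t\ \ge\ \mathcal E_\circ .$$

Together with Theorem 3.1, this gives runs on which the error becomes exponentially small and later returns to a constant.

**Example 4.4.** Let $N=\pm1$ be a fair sign. A marker $\Psi\in\{0,1\}$ is absent when $N=-1$. When $N=1$, it is present with probability $1/4$ in one environment and $3/4$ in another. Pool the environments equally and use their density ratios.

The outcomes $(N,\Psi)=(-1,0),(1,0),(1,1)$ have probabilities $\frac12,\frac14,\frac14$. On them,
$$h_1=(0,-\sqrt2,\sqrt2),\qquad b_1=\big(-\tfrac{\sqrt2}3,-\tfrac{\sqrt2}3,\sqrt2\big),\qquad\bar u_0=b_1/\sqrt2 .$$
Hence $\bar u_\infty=0$, $\bar\theta_0\ne0$, $M=1/3$ and $c=c'=2/3$. The causal predictor $S$ is exactly multicalibrated for every $p$. Yet the worst-case stopping error is $e^{-(\sqrt2+o(1))L}$.

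## 5 MC-Upwind: An Algorithm for Exact Multicalibration

The instability can be removed by including the derivative term in the update. A hat on $h$, $b$, $B$ or $C$ means that the index $0$ is deleted.

**Algorithm 1 (MC-Upwind).**

1. Compute $f_\circ=f_0+b^TB^{-1}\mathbb E[h(Y-f_0)]$ and $C=\mathbb E[(Y-f_\circ)hb^T]$. Set $\beta_0\equiv0$.
2. Define $s_t(x)$ as the solution $s$ of $s=f_\circ(x)+\beta_t(s)^T\hat b(x)$.
3. Regress $Y$ on $h$ within each level set $\{s_t=v\}$. Let $\vartheta_t(v)$ be the coefficients of $\hat h$.
4. Set $\beta_{t+1}=\beta_t+w$, where $w$ is the bounded solution of $\hat Bw+\hat Cw'=\vartheta_t$. Return to step 2.

The predictor at round $t$ is $F_t=\mathbb E[Y\mid s_t]$. For $k=1$, step 4 is a one-sided moving average over neighboring level sets:
$$w(v)=\frac1{1-M}\int_0^\infty e^{-y}\,\vartheta_t\Big(v-\frac{c\,y}{1-M}\Big)\,dy .$$

**Theorem 5.1 (Exact Multicalibration).** Suppose that $\hat C$ is invertible and that $\hat C^{-1}\hat B$ has no purely imaginary eigenvalue. For $k=1$ this means $c\ne0$. There is $K$ such that, for large $L$ and every positive $C^1$ density with $|p'/p|\le1/L$ on $\mathbb R$,
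$$\big|\mathbb E[h(Y-F_t)\mid F_t]\big|\le(K/L)^{t+1}\qquad\text{almost surely, for all }t.$$
The predictors $F_t$ converge pointwise to an exactly multicalibrated predictor.

## 6 Conclusion

Under skewed noise, MC-Pseudolabel behaves like an asymptotic series. Its corrections shrink for many rounds and can then grow, and its stopping rule truncates them when they begin to grow. For two environments, a correlation and a third moment determine the worst-case accuracy of that truncation. The same two numbers give an update that converges.

## References

1. M. Arjovsky, L. Bottou, I. Gulrajani, D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.
2. P.-A. Chiappori, R. McCann, B. Pass. Multi-to one-dimensional optimal transport. *Comm. Pure Appl. Math.* 70, 2017.
3. R. Courant, E. Isaacson, M. Rees. On the solution of nonlinear hyperbolic differential equations by finite differences. *Comm. Pure Appl. Math.* 5, 1952.
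4. G. Dahlquist. Convergence and stability for a hyperbolic difference equation with analytic initial-values. *Math. Scand.* 2, 1954.
5. I. Globus-Harris, D. Harrison, M. Kearns, A. Roth, J. Sorrell. Multicalibration as boosting for regression. arXiv:2301.13767, 2023.
6. I. Globus-Harris, I. Livni Navon. Augmented feature boosting for multicalibration. arXiv:2609.33891, 2026.
7. D. Haimovich, F. Linder, L. Perini, N. Tax, M. Vojnović. On the convergence of multicalibration gradient boosting. arXiv:2602.06773, 2026.
8. Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Calibration for the (computationally-identifiable) masses. arXiv:1711.08513, 2017.
9. L. Landweber. An iteration formula for Fredholm integral equations of the first kind. *Amer. J. Math.* 73, 1951.
10. G. Métivier. Remarks on the well-posedness of the nonlinear Cauchy problem. *Contemp. Math.* 368, 2005.
11. A. Neishtadt. The separation of motions in systems with rapidly rotating phase. *J. Appl. Math. Mech.* 48, 1984.
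12. Y. Wald, A. Feder, D. Greenfeld, U. Shalit. On calibration and out-of-domain generalization. arXiv:2102.10395, 2021.
13. J. Wu, J. Liu, P. Cui, Z. S. Wu. Bridging multicalibration and out-of-distribution generalization beyond covariate shift. arXiv:2406.00661, 2024.
14. H. Ye, H. Li. Multicalibration boosting: theory, convergence, and transferability. arXiv:2605.24364, 2026.

## A Related Work

**Multicalibration.** Wald et al. [12] relate invariance to calibration in each environment. Joint grouping functions and MC-Pseudolabel are due to Wu et al. [13], whose Gaussian theorem is the closest earlier result. When the groups ignore the label, the algorithm is LSBoost [5].

Later analyses of multicalibration boosting include [6, 7, 14]. In particular, Haimovich et al. [7] prove a best-iterate rate $O(T^{-1/2})$. They also prove a geometric rate when the regression projector is Lipschitz in the predictor, with a small enough constant. These works use tests that do not see the label, so their updates reduce the loss. With joint grouping functions the loss can increase, and those guarantees do not apply.

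**Unstable iterations with analytic data.** Our methods have classical sources.

- The recursion for $\bar\theta_t$ is a Landweber iteration [9].
- Dahlquist [4] showed that an unstable difference scheme can be accurate on analytic data.
- Spending a fixed width of analyticity per step to reach an exponentially small remainder is Neishtadt's device [11].
- Passing from growing high-frequency modes to nonlinear instability is standard for ill-posed evolution equations [10].
- One-sided discretization of transport goes back to [3].
- Describing a scalar predictor by a moving family of level sets resembles the construction in [2].

What is new here is the transport term in MC-Pseudolabel, the exact exponent of its stopping rule, and the corrected update.

## B Theory

The letter $K$ denotes constants that may change from line to line. They depend on the fixed noise model and on parameters already chosen, but not on $p$, $L$ or $t$. We write $\partial=d/dv$.

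### B.1 MC-Pseudolabel under Additive Noise

A *state* is a pair $z=(u,\ell)$ of bounded measurable functions of $(v,\psi)$. We suppress $\psi$, and all norms of states include a supremum over $\psi$. A predictor $f$, depending only on $(S,\Psi)$, has state $z$ if $f=S+u(f)$ and its density given $\Psi$ is $p(v)e^{\ell(v)}$.

Given $f=v$, the law of $(N,\Psi)$ is then tilted by $e^{\ell(v)}$, and $Y-f=N-u(v)$. Therefore $\theta(v)=\Theta(z(v))$, where
$$\Theta(u,\ell)=\mathbb E[e^\ell hh^T]^{-1}\mathbb E[e^\ell h(N-u)],\qquad\text{and}\qquad\mathcal E^2=\int p\ \theta^T\mathbb E[e^\ell hh^T]\,\theta\,dv.\tag{2}$$
The map $\Theta$ is holomorphic for complex $u,\ell$ with $|\ell|\le1/4$. Its first two derivatives are bounded when $u$ stays bounded. At $\bar z_t=(\bar u_t,0)$,
$$D\Theta(\bar z_t)(\dot u,\dot\ell)=\mathbb E[h\,r_t\dot\ell]-\mathbb E[h\dot u],\qquad r_t=N-\bar u_t-\bar\theta_t^Th.\tag{3}$$
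This includes $t=\infty$, with $\bar\theta_\infty=0$ and $r_\infty=r$.

The initial state is $u_0=\bar u_0$ and $\ell_0(v)=-\int_{v-\bar u_0}^v\eta$. One round sends $v$ to $w=v+\theta(v)^Tb$. If this map is an increasing diffeomorphism, a change of variables gives the next state:
$$u^+(w)=u(v)+\theta(v)^Tb,\qquad\ell^+(w)=\ell(v)-\log\big(1+\theta'(v)^Tb\big)-\int_v^w\eta.\tag{4}$$
We also use these formulas for complex $\eta$ that need not come from a density. For a function holomorphic on the strip $|\operatorname{Im}v|<\rho$, let $\|\cdot\|_\rho$ be its supremum norm there. We call $\rho$ the width of the strip.

**Lemma B.1 (One Round).** There are $\epsilon_0,K>0$ with the following property. Let $0\le t\le\infty$, $0<\delta\le1$ and $\rho>\delta$, and suppose that
$$\epsilon:=\|z-\bar z_t\|_\rho+\|\eta\|_\rho<\epsilon_0\delta .$$
Then (4) defines $z^+$ on the strip of width $\rho-\delta$. It depends holomorphically, and hence continuously, on $(z,\eta)$, and
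$$\|z^+-\bar z_{t+1}\|_{\rho-\delta}\le K\epsilon/\delta\le1/4.\tag{5}$$
If $t=\infty$, then at each $w$ in that strip, with $m(w)=\sup_{|v-w|\le\delta}|\theta(v)|$,
$$|z^+(w)-z(w)|\le\frac{Km(w)}\delta,\qquad|\theta^+(w)-\Lambda(\partial)\theta(w)|\le\frac{K\epsilon\,m(w)}{\delta^2}.\tag{6}$$

*Proof.* We have $\|\theta-\bar\theta_t\|_\rho\le K\epsilon$. Cauchy's estimate gives $\|\theta'\|_{\rho-\delta/2}\le K\epsilon/\delta$.

The number $\bar\theta_t^Tb$ is real. So for small $\epsilon_0$, the map $v\mapsto w-\theta(v)^Tb$ is a contraction of the closed disc of radius $\delta/4$ about $w-\bar\theta_t^Tb$. Its fixed point is holomorphic in $w$ and in the data. Substituting it in (4) gives (5). For real data, $|\theta'^Tb|<1/2$, so the change of variables is valid.

Now let $t=\infty$ and $m=m(w)$. Then $m\le K\epsilon$ and $|v-w|\le Km$. On the disc, Cauchy's estimates give $|z'|\le K\epsilon/\delta$, $|\theta'|\le Km/\delta$ and $|\theta''|\le Km/\delta^2$. Hence (4) gives
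$$z^+(w)-z(w)=\big(\theta(w)^Tb,\ -\theta'(w)^Tb\big)+O(\epsilon m/\delta^2).$$
This proves the first bound in (6). On the segment from $z(w)$ to $z^+(w)$, the derivative of $\Theta$ is within $K\epsilon/\delta$ of $D\Theta(\bar z_\infty)$. By (3), $\theta^+-\theta=-B\theta-C\theta'+O(\epsilon m/\delta^2)$. ∎

For each fixed $t$, applying (5) $t$ times with loss $1/t$ shows that
$$\|z_t-\bar z_t\|_{\rho-1}=O(\|\eta\|_\rho)\qquad\text{as }\|\eta\|_\rho\to0.\tag{7}$$

### B.2 Exponential Accuracy Beyond Gaussian Data

We use the Paley–Wiener theorem in the following form. If $q$ is holomorphic on $|\operatorname{Im}v|<\rho$, with $L^2$ norm at most $Q$ on each horizontal line, then its unitary Fourier transform satisfies
$$\int|\mathcal Fq(\xi)|^2e^{2\rho|\xi|}\,d\xi\le2Q^2.\tag{8}$$

**Lemma B.2 (Many Rounds).** Let $\delta>0$, $g(\delta)<\gamma<0$ and $\epsilon_1>0$. There are $\epsilon_2,K>0$ such that, whenever $\|\eta\|_\rho\le\epsilon_2$ and $\rho_t:=\rho-2-\delta t>0$,
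$$\|\theta_t\|_{\rho_t}\le Ke^{\gamma t},\qquad\|z_t-\bar z_t\|_{\rho_t}\le\epsilon_1 .$$
These states are obtained by repeated use of Lemma B.1.

*Proof. The linear part.* The function $g$ is either finite and convex, or identically $-\infty$. So we can choose $\delta'\in(0,\delta)$ and $\gamma'$ with $g(\delta')<\gamma'<\gamma$.

The matrices $e^{-\delta'|\xi|}\Lambda(i\xi)$, together with $0$, form a compact set with spectral radii below $e^{\gamma'}$. Their resolvents are uniformly bounded on the circle of that radius. Cauchy's formula and the product rule give, for the polynomial $P=\Lambda^n$,
$$\|P(i\xi)\|+\|P'(i\xi)\|\le Kn\,e^{n(\gamma'+\delta'|\xi|)}.$$
Suppose $\|\theta\|_{n\delta'+1}\le1$, and write $\theta(v)=\theta(0)+vq(v)$. Schwarz's lemma gives $|q(v)|\le2\min(1,1/|v|)$, so (8) applies with $Q=4$. Also,
$$P(\partial)\theta(0)=P(0)\theta(0)+P'(\partial)q(0).$$
By Fourier inversion and Cauchy–Schwarz, this has norm at most $Kne^{n\gamma'}$.

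Fix $n$ with $Kne^{n\gamma'}\le e^{n\gamma}/2$ and $n\delta'+1\le n\delta$. Translating the argument gives, for $\sigma>n\delta$,
$$\|\Lambda(\partial)^n\theta\|_{\sigma-n\delta}\le\tfrac12e^{n\gamma}\|\theta\|_\sigma .$$

*One block of $n$ rounds.* Let $\sigma>1$, and let $\epsilon=\|z_t-\bar z_\infty\|_\sigma+\|\eta\|_\sigma$ be small. Apply Lemma B.1 about $\bar z_\infty$ a total of $n$ times, with loss $1/(2n)$ each time. Use Cauchy's estimates on a further width $1/2$ to propagate the errors in (6). For $j\le n$ this gives
$$\|\theta_{t+j}\|_{\sigma-1}+\|z_{t+j}-z_t\|_{\sigma-1}\le K\|\theta_t\|_\sigma,\qquad\|\theta_{t+n}-\Lambda(\partial)^n\theta_t\|_{\sigma-1}\le K\epsilon\|\theta_t\|_\sigma .$$
So there is $\epsilon_*>0$ such that $\epsilon\le\epsilon_*$ implies $\|\theta_{t+n}\|_{\sigma-n\delta}\le e^{n\gamma}\|\theta_t\|_\sigma$.

*Iteration.* Start the blocks at a time $t_0$, with $\sigma=\rho-1$. While $\epsilon\le\epsilon_*$, the norms of $\theta$ decay geometrically. The state therefore moves in total by at most $K\|z_{t_0}-\bar z_\infty\|_{\rho-1}$, with $K$ independent of $t_0$.

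By (7), this is arbitrarily small if we take $t_0$ large and then $\epsilon_2$ small. So $\epsilon\le\epsilon_*$ persists by induction, and both claims follow for $t\ge t_0$. For $t<t_0$ they follow from (7). ∎

**Proof of Theorem 3.1.** *Part 1.* Choose $\kappa''\in(\kappa',\kappa)$ and $\delta$ with $g(\delta)<\gamma:=-\kappa''\delta$. Choose $a$ with $\kappa'/\kappa''<a\delta<1$. Apply Lemma B.2 with $\rho=L$ and arbitrarily small $\epsilon_1$, and use (2).

*Part 2.* Fix $\kappa'\in(0,\kappa)$ and $\delta$ with $g(\delta)<\gamma:=-\kappa'\delta$. Apply Lemma B.2 with $\rho=L$, and let $T$ be the last time with $\rho_T\ge3$. Then $\mathcal E_T\le Ke^{-\kappa'L}$. We show that the errors decrease strictly until they reach this order.

Put $\phi_t=\sqrt p\,\theta_t$, and write $\|\cdot\|$ for the $L^2(\mathbb R)$ norm. On the strip of width $L$ we have $|p(v+iy)|\le e\,p(v)$. So (8) gives, for $t\le T$,
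$$\int_{|\xi|>\kappa'}|\mathcal F\phi_t|^2e^{4|\xi|}\,d\xi\le Ke^{2\gamma t-2\kappa'(\rho_t-2)}\le Ke^{-2\kappa'L}.\tag{9}$$
Let $m(v)=\sup_{|w-v|\le1}|\theta_t(w)|$. On a disc of radius $2$ about a real point $v$, the modulus of $p$ is comparable to $p(v)$. The mean value inequality and Plancherel's theorem give
$$\int p\,m^2\,dv\le K\int|\mathcal F\phi_t|^2e^{4|\xi|}\,d\xi,\tag{10}$$
with an absolute constant.

Let $t_0$ be the first time from which $|\bar z_t-\bar z_\infty|\le\epsilon_1$ always holds. Let $\mathsf L$ be multiplication by $\mathbf 1_{|\xi|\le\kappa'}\Lambda(i\xi)$. Combine (6), taken with loss $1$, with (9), (10) and the identity
$$\sqrt p\,\Lambda(\partial)\theta_t=\Lambda(\partial)\phi_t+\tfrac12\eta\,C\phi_t .$$
For any $\varepsilon>0$, taking $\epsilon_1$ small and then $L$ large, we obtain
$$\|\mathcal F\phi_{t+1}-\mathsf L\mathcal F\phi_t\|\le\varepsilon\|\phi_t\|+\nu\quad(t_0\le t<T),\qquad\nu=K_\varepsilon e^{-\kappa'L}.\tag{11}$$
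By (2), we may also assume $|\mathcal E_t-\|\phi_t\||\le\varepsilon\|\phi_t\|$ for $t\le T$.

For $t<t_0$ we have $\bar\theta_t\ne0$, so $|\bar\theta_{t+1}|<|\bar\theta_t|$. By (7), $\tau>t_0$ for large $L$. It remains to prove strict decrease while $t_0\le t<T$ and $\|\phi_t\|\ge\nu/\varepsilon$. During that time, the right side of (11) is at most $2\varepsilon\|\phi_t\|$.

For general $k$, take $\kappa'$ so small that $M+\kappa'\|C\|<1$. Then $\mathsf L$ is a strict contraction, and small $\varepsilon$ gives the decrease.

Now let $k=1$ and $\bar\theta_0\ne0$, with any $\kappa'<\kappa$. Put $q=|\lambda(i\kappa')|$. Then $q<1$, because $\chi(\kappa')\le g(\delta)+\delta\kappa'<0$. By (1), $\Lambda^2=\lambda\Lambda$. So on the range $V$ of $\mathsf L$,
$$M\|\phi\|\le\|\mathsf L\phi\|\le q\|\phi\| .$$
Suppose that $\operatorname{dist}(\mathcal F\phi_t,V)\le(4\varepsilon/M)\|\phi_t\|$. Then (11) gives
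$$M-O(\varepsilon)\le\|\phi_{t+1}\|/\|\phi_t\|\le q+O(\varepsilon).$$
For small $\varepsilon$, it also gives
$$\operatorname{dist}(\mathcal F\phi_{t+1},V)\le2\varepsilon\|\phi_t\|\le(4\varepsilon/M)\|\phi_{t+1}\|.$$
This induction starts at $t_0+1$, because $\|\phi_{t_0+1}\|/\|\phi_{t_0}\|\to M$ by (7). So the errors decrease in this case too.

In both cases $\mathcal E_*\le Ke^{-\kappa'L}$. Reducing the exponent slightly absorbs $K$. ∎

### B.3 Stalling and Instability under Skewed Noise

Assumption 4.1 holds in this subsection. We first show that a ripple in $p$ excites the growing mode, even though the initial predictor is prescribed.

Take $\eta=\zeta e^{xv}$, and write $z_t=\bar z_t+\zeta e^{xv}\dot z_t$ to first order in $\zeta$. With $d_t=\bar\theta_t^Tb$, differentiating (4) gives
$$e^{xd_t}\dot u_{t+1}=\dot u_t+\dot\theta_t^Tb,\qquad e^{xd_t}\dot\ell_{t+1}=\dot\ell_t-x\,\dot\theta_t^Tb-\int_0^{d_t}e^{xs}ds.\tag{12}$$
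Here $\dot\theta_t=D\Theta(\bar z_t)\dot z_t$, $\dot u_0=0$ and $\dot\ell_0=-\int_{-\bar u_0}^0e^{xs}ds$. These recursions define entire functions of $x$. Let $y_t(x)$ be the $h_1$-coordinate of $\dot\theta_t$.

**Lemma B.3 (Growth of a Ripple).** On $\Omega=\{x:|\lambda(x)|>1\}$ we have $|\dot z_t|\le K|\lambda|^t$ and $\lambda^{-t}y_t\to A(x)$, both locally uniformly. The holomorphic function $A$ has only isolated zeros.

*Proof.* Put $D=D\Theta(\bar z_\infty)$, $W\theta=(\theta^Tb,-x\theta^Tb)$ and $J=I+WD$. By (3), $DJ=\Lambda D$. Hence $J^n=I+W\sum_{j<n}\Lambda^jD$, which has norm at most $K|\lambda|^n$. From (12),
$$\dot z_{t+1}=J\dot z_t+O\big(M^t(1+|\dot z_t|)\big),\qquad\dot\theta_{t+1}=\Lambda\dot\theta_t+O\big(M^t(1+|\dot z_t|)\big).\tag{13}$$
Since $\sum M^t<\infty$, the discrete Gronwall inequality gives $|\dot z_t|\le K|\lambda|^t$. Thus $y_{t+1}=\lambda y_t+O((M|\lambda|)^t)$. So $A$ exists, and $y_t=A\lambda^t+O((M|\lambda|)^t)$.

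The set $\Omega$ is connected, so it remains to exclude $A\equiv0$. Suppose this holds, and work on a circle $|\lambda(x)|=R$ with $1<R<1/M$. There $y_t=O((MR)^t)$. By (1) and (13), also $\dot\theta_t=O((MR)^t)$. The increments of $\dot z_t$ are then summable, so $\dot z_t$ is bounded.

Now (13) improves to $y_{t+1}=\lambda y_t+O(M^t)$. As $\lambda^{-t}y_t\to0$, summing the tail gives $y_t=O(M^t)$, uniformly on the circle. The circle encloses $x=0$, so the maximum principle gives
$$y_t(0)=O(M^t).\tag{14}$$

We can also compute $y_t(0)$ directly. Write $\bar u_t=\bar u_\infty+\alpha_tb_1$, where $\alpha_t=\alpha_0M^t$ and $\alpha_0\ne0$. Then $r_t=r+\alpha_t((1-M)h_1-b_1)$, so
$$\mathbb E[h_1r_t\bar u_t]=\mathbb E[h_1r\bar u_\infty]+c'\alpha_t+O(M^{2t}).$$
At $x=0$, (12) gives $\dot\ell_t=-\bar u_t$. Hence $y_t=-\mathbb E[h_1r_t\bar u_t]-\mathbb E[h_1\dot u_t]$. Taking differences,
$$y_{t+1}=My_t+c'(1-M)\alpha_0M^t+O(M^{2t}).$$
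So $y_t(0)=c'(1-M)\alpha_0\,tM^{t-1}+O(M^t)$, which contradicts (14). ∎

Call $\omega>0$ *active* if $\mu:=|\lambda(i\omega)|>1$ and $A(i\omega)\ne0$. For such $\omega$, $|\dot\theta_t(i\omega)|\asymp\mu^t$ for large $t$.

We will use the score $\eta=\zeta\cos\omega v$. Its states are periodic, and we write $\|\cdot\|_{\rm per}$ for the root mean square over a period. For real $v$, the expansion of $\theta_t$ to first order in $\zeta$ is
$$\bar\theta_t+\zeta\operatorname{Re}\big(e^{i\omega v}\dot\theta_t(i\omega)\big).\tag{15}$$
The two terms are orthogonal over a period.

We bound remainders by Schwarz's lemma. If $F$ is holomorphic on $|\zeta|<R$, with $F(0)=0$ and $|F|\le Q$, then
$$|F(\zeta)-F'(0)\zeta|\le2Q\,|\zeta/R|^2.\tag{16}$$

**Lemma B.4 (From Ripples to Densities).** Let $0<\zeta\le\min\{\omega/4,\ e^{-\omega L}/(2L)\}$. Suppose that repeated use of Lemma B.1 gives the states $z_0,\dots,z_T$ for $\eta=\zeta\cos\omega v$. Then some $p\in\mathcal A_L$ has
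$$\tfrac12\|\theta_t\|_{\rm per}\le\mathcal E_t\le2\|\theta_t\|_{\rm per}\qquad\text{for all }t\le T\text{ with }\theta_t\not\equiv0 .$$

*Proof.* Take
$$p_s(v)\propto\frac{\exp(\zeta\omega^{-1}\sin\omega v)}{\cosh(v/s)} .$$
Its score is $\eta-s^{-1}\tanh(v/s)$, so $p_s\in\mathcal A_L$ for $s\ge2L$. As $s\to\infty$, this score tends to $\eta$ uniformly on every fixed strip. By continuity, the states up to time $T$ converge uniformly on $\mathbb R$ to the periodic ones.

Modulo the period, $p_s$ tends to a law whose density is within a factor $e^{1/2}$ of uniform. Now use (2) and $|\ell|\le1/4$. ∎

**Proof of Theorem 4.2.** The upper bound is Theorem 3.1.

*The value of $\kappa$.* On $\xi\ge0$, the function $\chi(\xi)=\frac12\log(M^2+c^2\xi^2)$ is increasing, first convex and then strictly concave. Its least concave majorant is linear on $[0,\xi_0]$, where $\xi_0=x_0M/|c|$, and equals $\chi$ afterwards. The linear piece has slope $|c|/\big(M(x_0+x_0^{-1})\big)$.

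By definition, $\kappa$ is the largest zero of a supporting line $g(\delta)+\delta\xi$. So $\kappa$ is the zero of the majorant. Since $\chi(\xi_0)\le0$ exactly when $M\le M_0$, the stated formula follows.

Let $\delta_*$ be the slope of the majorant at $\kappa$, and let $\omega_*=\max(\kappa,\xi_0)$. Then
$$\chi(\xi)\le\delta_*(\xi-\kappa),$$
with equality at $\omega_*$ and strict inequality beyond it. The chord of $\chi$ over $[0,\omega_*]$ vanishes at $\kappa$ and has slope at least $\delta_*$.

*Choice of parameters.* Take $\delta<\delta_*$ so close to $\delta_*$ that $g(\delta)<0$ and the supremum defining $g(\delta)$ is attained in $[0,\frac32\omega_*]$. Then
$$g(\delta)\le\chi(\omega_*)-\delta_*\omega_*+\tfrac32\omega_*(\delta_*-\delta),$$
and so
$$g(\delta)+2\omega_*\delta-\chi(\omega_*)\le\tfrac12\omega_*(\delta+\delta_*)<\omega_*\delta_* .$$
We can therefore fix $\gamma\in(g(\delta),0)$ and $a>1/\delta_*$ such that all $\omega$ near $\omega_*$ satisfy
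$$a\delta<1,\qquad a\big(\gamma+2\omega\delta-\chi(\omega)\big)<\omega,\qquad a_\omega:=\frac{\omega}{\chi(\omega)-\chi(0)}<a.\tag{17}$$
By Lemma B.3 there are active $\omega>\omega_*$ arbitrarily close to $\omega_*$. Fix one.

*The nonlinear orbit.* Apply Lemma B.2 to $\eta=\zeta\cos\omega v$, with $\rho=3+\delta t$. For real $v$, it shows that $\theta_t(v)$ is holomorphic in $\zeta$ and bounded by $Ke^{\gamma t}$ on the disc $|\zeta|<e^{-\omega\delta t}/K$. By (16), $\theta_t$ differs from (15) by at most $K|\zeta|^2e^{(\gamma+2\omega\delta)t}$.

Set $\zeta=e^{-\omega L}/(2L)$ and let $t\le aL$. By the first inequality in (17), $\zeta$ lies in the disc for large $L$. By the second, the remainder is $o(\zeta\mu^t)$, uniformly in $t$. Lemma B.4 now gives $p\in\mathcal A_L$ with
$$\mathcal E_t\asymp M^t+\zeta\mu^t\qquad(0\le t\le aL).$$
The two terms cross at $t=(a_\omega+o(1))L$. Since $a_\omega<a$, the error at time $\lfloor aL\rfloor$ is exponentially larger than at the crossing. Hence $\tau\le aL$, and
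$$\mathcal E_*\ge\exp\big((a_\omega\chi(0)-o(1))L\big).$$
The number $-a_\omega\chi(0)$ is the zero of the chord over $[0,\omega]$. It tends to $\kappa$ as $\omega\to\omega_*$. ∎

**Proof of Theorem 4.3.** In this proof, $K$ is the constant of Lemma B.1. Since $\mu\ge|c|\omega$, we can fix an active $\omega\ge1$ so large that $\mu>e$ and $\mu^2\ge6e^2K\omega$.

Let $\eta=\zeta\cos\omega v$. Write $[\,\cdot\,]_R$ for the supremum norm on $\{(v,\zeta):|\zeta|e^{\omega|\operatorname{Im}v|}<R\}$. Then $[\eta]_R\le R$. Applying (5) with $\delta=1/\omega$, for each $\zeta$, gives
$$[z_{t+1}-\bar z_{t+1}]_{R/e}\le K\omega\big([z_t-\bar z_t]_R+R\big),\tag{18}$$
provided the sum in parentheses is below $\epsilon_0/\omega$.

By Lemma B.3, the part of $z_t$ that is linear in $\zeta$ has $[\,\cdot\,]_R$-norm at most $HR\mu^t$, for some constant $H\ge1$. Choose $R_0$ with $3HR_0<\epsilon_0/\omega$, and set $R_t=R_0\mu^{-t}$. We claim that
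$$[z_t-\bar z_t]_{R_t}\le2HR_0\qquad\text{for all }t.$$
This holds at $t=0$, where the state is affine in $\zeta$. Assume it at time $t$. Then (18) bounds $[z_{t+1}-\bar z_{t+1}]_{R_t/e}$ by $3K\omega HR_0$. By (16), the nonlinear part of $z_{t+1}$ has norm at most
$$2(e/\mu)^2\cdot3K\omega HR_0\le HR_0$$
at radius $R_{t+1}$. Its linear part has norm at most $HR_0$ there. This proves the claim.

Thus $\theta_t-\bar\theta_t$ is bounded for real $v$ and $|\zeta|<R_t$, uniformly in $t$. Take $\zeta=sR_t$ with $0<s<1$. By (15) and (16), for large $t$,
$$\|\theta_t\|_{\rm per}\ge\tfrac12|A(i\omega)|R_0\,s-K's^2,$$
where $K'$ does not depend on $s$ or $t$. Fix $s$ so that the right side is positive, and call it $2\mathcal E_\circ$.

None of these choices involves $L$. For any $L$, the amplitude $\zeta=sR_t$ meets the hypothesis of Lemma B.4 once $t$ is large. That lemma gives $p\in\mathcal A_L$ with $\mathcal E_t\ge\mathcal E_\circ$. ∎

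### B.4 MC-Upwind: An Algorithm for Exact Multicalibration

**Proof of Theorem 5.1.** Let $C_b$ be the space of bounded continuous functions $\mathbb R\to\mathbb R^k$. Let $C_b^1$ consist of those whose derivative is also in $C_b$.

The operator $\mathsf A=\hat B+\hat C\partial:C_b^1\to C_b$ has a bounded inverse. Indeed, split $\mathbb R^k$ according to the signs of the real parts of the eigenvalues of $\hat C^{-1}\hat B$. Integrate from $-\infty$ on the positive part and from $+\infty$ on the negative part. Both kernels decay exponentially, and the homogeneous equation has no nonzero bounded solution.

We have $f_\circ=S+\bar u_\infty$. For $\beta$ small in $C_b^1$, the map $v\mapsto v-\beta(v)^T\hat b$ is an increasing diffeomorphism. So step 2 defines a function $s_\beta$, whose state is
$$u=\bar u_\infty+\beta(v)^T\hat b,\qquad\ell=\log\big(1-\beta'(v)^T\hat b\big)-\int_{v-u}^v\eta .$$
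By (2), the coefficients in step 3 have the form $\vartheta[\beta](v)=G(v,\beta(v),\beta'(v))$, with $|G(v,0,0)|\le K/L$. By (3), the derivatives of $G$ in its last two arguments are $-\hat B$ and $-\hat C$, up to $O(L^{-1}+|\beta|+|\beta'|)$.

The update is
$$\beta\mapsto\mathsf A^{-1}\big(\vartheta[\beta]+\mathsf A\beta\big).$$
It sends $0$ to a function of norm $O(1/L)$. On the ball of small radius $\varrho$ in $C_b^1$, its Lipschitz constant is $O(\varrho+1/L)$. So for large $L$ it is a contraction of a ball of radius $O(1/L)$, with ratio $O(1/L)$. Therefore $\beta_t\to\beta_\infty$ in $C_b^1$, $\vartheta[\beta_\infty]=0$, and
$$\|\vartheta_t\|_\infty=\|\mathsf A(\beta_{t+1}-\beta_t)\|_\infty\le(K/L)^{t+1}.$$

The normal equations give
$$\mathbb E[Y-F_t\mid s_t]=0,\qquad\mathbb E[\hat h(Y-F_t)\mid s_t]=\operatorname{Cov}(\hat h\mid s_t)\,\vartheta_t(s_t).$$
Since $F_t$ is a function of $s_t$, conditioning on $F_t$ gives the stated bound, after enlarging $K$. The same equations show that $F_\infty=\mathbb E[Y\mid s_{\beta_\infty}]$ is exactly multicalibrated.

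Finally, $s_t\to s_{\beta_\infty}$ uniformly. The continuous functions
$$\mathbb E[Y\mid s_t=v]=v+\mathbb E[e^\ell(N-u)]/\mathbb E[e^\ell]$$
also converge uniformly in $v$. Hence $F_t\to F_\infty$ pointwise. ∎

## C Limitations

Our results concern the population algorithm without rounding, under bounded additive noise and a slowly varying signal density. We do not analyze finite samples or finite bins, and we report no experiments.

The lower bounds are worst-case statements over $\mathcal A_L$ and assume $k=1$. They do not give the stopping error for a particular density, such as the logistic one. Theorem 4.3 rules out convergence that is uniform over $\mathcal A_L$, but it does not determine what a single run does after its rebound.
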